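\documentclass[11pt]{amsart}
\usepackage{mathrsfs,amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\LO}{LO}
\newcommand{\sA}{\mathbb A}
\newcommand{\sB}{\mathbb B}
\newcommand{\sC}{\mathbb C}
\newcommand{\sF}{\mathbb F}
\newcommand{\sH}{\mathbb H}
\newcommand{\sS}{\mathbb S}
\newcommand{\sT}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathscr F}
\newcommand{\cE}{\mathscr E}
\newcommand{\cP}{\mathscr P}
\newcommand{\cA}{\mathscr A}

\title[Taylor fixed points and canonical functions]{Fixed points in Taylor algebras\\ and canonical functions without a linear order}
\author{Claude}
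\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Canonical polymorphisms are produced by Ramsey theory, which needs a linear order, but they witness tractability only once this order has been removed. We ask what can take the place of the order. For every permutation group that is amenable or lacks the strict order property, we characterize when all closed invariant subpowers of a finite Taylor algebra have a fixed point: the only obstructions are finite groups and linear equations over prime fields. For homogeneous structures that become Ramsey when a linear order is added freely, only the automorphism groups of finite substructures remain as obstructions. It follows that a finite structure has a Taylor polymorphism if and only if unrelated orders on sets of bounded size suffice to solve its symmetric instances invariantly. As an application, every model-complete core reduct of the random uniform hypergraph that has no uniformly continuous clone homomorphism to the projections has a ternary pseudo-cyclic polymorphism that is canonical once the random tournament is superposed. The CSPs of these structures, previously solved by a dedicated algorithm, thus fall under the standard reduction to finite-domain CSPs.
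\end{abstract}
\maketitle

\section{Introduction and Results}

\subsection{Constraint Satisfaction Problems}
For a relational structure $\sA$ with finite signature, $\CSP(\sA)$ asks whether a given finite structure has a homomorphism to $\sA$. Call a clone on a finite set \emph{Taylor} if it has no minion homomorphism to the clone $\cP$ of projections. The CSP of a finite structure is in P if its polymorphism clone is Taylor, and NP-complete otherwise~\cite{Bul,Zhu20}.

Bodirsky and Pinsker conjectured a similar dichotomy for the first-order reducts $\sA$ of any finitely bounded homogeneous structure $\sB$ (see~\cite{BPP}); we call $\sB$ a \emph{ground structure} for $\sA$. A principal source of algorithms in this setting is the reduction of Bodirsky and Mottet~\cite{BM}. The polymorphisms of $\sA$ that are \emph{canonical} with respect to $\sB$ act on the finitely many $\Aut(\sB)$-orbits of tuples of each length. If these actions are Taylor, then $\CSP(\sA)$ reduces to a tractable finite-domain CSP.

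\subsection{The role of the order}
Canonical polymorphisms are found with the help of a Ramsey expansion of $\sB$, and such an expansion carries a linear order. However, for an infinite model-complete core, the polymorphisms that are canonical with respect to an ordered ground structure never satisfy the criterion above~\cite[Section~II-C]{Pin}. The order therefore has to be added first and removed afterwards.

Mottet and Pinsker~\cite{MP} carry this out for the random graph, the homogeneous $K_n$-free graphs, and the random tournament $\sT$. For $\sT$ they use a lemma, due in part to Barto, in the spirit of McGarvey's theorem on voting~\cite{McG}: every finite tournament is a majority of linear orders, and also a sum of linear orders modulo~$2$. They contrast these classifications with a second regime, in which canonical polymorphisms do not explain tractability. Pinsker~\cite{Pin} asked when the order can be removed, and presented an example, found with Mottet, of a tractable reduct of the random $3$-hypergraph for which it cannot. The dichotomy for hypergraphs was then proved by Mottet, Nagy, and Pinsker~\cite{MNP} with a new algorithm whose correctness relies on the order.

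In all of this work, the order is either kept or discarded entirely. The lemma on tournaments suggests a third option, since it says that a tournament can do the work of a linear order whenever a majority or minority operation is available. This leads to our question.
\begin{quote}
\emph{Which structures can take the place of the linear order, and for which algebras?}
\end{quote}

\subsection{Fixed points}
Let $G$ be a permutation group and $\cF$ a clone on a finite set $F$. An \emph{$\cF$-flow} of $G$ is a non-empty closed subset of $F^X$ that is invariant under both $G$ and $\cF$, where $X$ is a $G$-set with open stabilizers. The group has the \emph{fixed point property for $\cF$} if all of its $\cF$-flows have a fixed point. The automorphism group of an ordered homogeneous Ramsey structure has this property for every clone~\cite{KPT}, and this is one way to obtain canonical functions~\cite{BP}.

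For a finite group $\Gamma$, an operation with variables indexed by $\Gamma$ is \emph{$\Gamma$-symmetric} if
\[ f((x_\gamma)_{\gamma\in\Gamma})=f((x_{\delta\gamma})_{\gamma\in\Gamma})\qquad\text{for all }\delta\in\Gamma. \]
The $\Z_p$-symmetric operations are the cyclic operations of arity $p$. For a prime $p$, let $\cA_p$ be the clone of idempotent affine maps over the field $\Z_p$. The group $G$ is \emph{$p$-amenable} if it satisfies the definition of amenability with measures that take values in $\Z_p$ (see Section~\ref{sect:prelims}).

\begin{theorem}\label{thm:main}
Let $G$ be a permutation group that is amenable or does not have the strict order property, and let $\cF$ be a Taylor clone on a finite set. Then $G$ has the fixed point property for $\cF$ if and only if both of the following hold:
\begin{enumerate}
\item[(i)] $\cF$ contains an $H/K$-symmetric operation whenever $K\trianglelefteq H$ are open subgroups of $G$ with $H/K$ finite;
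\item[(ii)] $G$ is $p$-amenable for every prime $p$ such that $\cF$ has a minion homomorphism to $\cA_p$.
\end{enumerate}
\end{theorem}

The core of the proof is an invariant version of the absorption theorem of Barto and Kozik~\cite{BK} (Theorem~\ref{thm:absorption}). Their theorem finds a proper absorbing subuniverse. We need one whose translates have a common point, which is a stronger demand already for majority algebras.

\subsection{Replacing the order}
Let $\sF$ be a finite structure. An \emph{instance over $\sB$} is a structure in the signature of $\sF$, usually infinite, on which $\Aut(\sB)$ acts by automorphisms with open stabilizers. Structures interpretable in $\sB$ without parameters are examples. We say that $\sB$ \emph{suffices for} $\sF$ if every instance over $\sB$ that has a homomorphism to $\sF$ has an $\Aut(\sB)$-invariant one. Klin, Kopczy\'nski, Ochremiak, and Toru\'nczyk~\cite{KKOT} showed that $(\mathbb Q;<)$ suffices for every $\sF$.

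We call a homogeneous structure \emph{freely Ramsey} if it becomes Ramsey when a linear order is added freely. Examples are the random tournament and all homogeneous structures with free amalgamation~\cite{NR}.

\begin{theorem}\label{thm:ramsey}
Let $\sB$ be freely Ramsey, and let $\sF$ be a finite structure.
\begin{itemize}
\item If $\Pol(\sF)$ is Taylor, then $\sB$ suffices for $\sF$ if and only if $\sF$ has an $\Aut(\sS)$-symmetric polymorphism for every finite substructure $\sS$ of $\sB$.
\item Otherwise, $\sB$ suffices for $\sF$ if and only if $\Aut(\sB)$ preserves a linear order.
\end{itemize}
\end{theorem}

For $1\leq n\leq\omega$, let $\sT_n$ be the generic structure in which every finite subset of size at most $n$ carries a linear order, with no connection between the orders on different subsets. Thus $\sT_1$ is a pure set and $\sT_2=\sT$. Like $\sT$, these structures obey a zero-one law, so none of them has the strict order property.

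\begin{corollary}\label{cor:Tn}
Let $\sF$ be a finite structure, and let $2\leq n<\omega$. Then $\sT_n$ suffices for $\sF$ if and only if $\sF$ has cyclic polymorphisms of all prime arities greater than $n$. Consequently, $\Pol(\sF)$ is Taylor if and only if $\sT_n$ suffices for $\sF$ for some finite $n$, and this holds if and only if $\sT_\omega$ suffices for $\sF$.
\end{corollary}

The border of the finite-domain dichotomy is therefore also the border between the templates whose instances can force a linear order and those whose instances cannot.

Fixed points of \emph{finite} groups obtained from symmetric operations are well known; see~\cite{MS}. They underlie the work of K\'atay, T\'oth, and Vidny\'anszky~\cite{KTV} on compactness of CSPs without the axiom of choice (on this topic see also~\cite{LSSTZ}). For structures with the extension property for partial automorphisms, the first item of Theorem~\ref{thm:ramsey} follows from such fixed points by compactness. We assume no extension property, and none is available for $\sT_\omega$, whose finite substructures are rigid. The idea of choosing on all finite sets without ordering the whole set goes back to L\"auchli~\cite{Lau}.

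\subsection{Reduction to the finite case}
We write $\sB*\sT_n$ for the free superposition of $\sB$ and $\sT_n$. For finite $n$, it is finitely bounded if $\sB$ is.

\begin{theorem}\label{thm:canonical}
Let $\sA$ be a first-order reduct of a freely Ramsey structure $\sB$ in a finite signature. Let $\sC$ be a homogeneous expansion of $\sB$ in a finite signature, possibly $\sB$ itself, and let $\ell\geq2$ bound its arities. Assume one of the following.
\begin{enumerate}
\item[(a)] The polymorphisms of $\sA$ that are canonical with respect to $\sC$ act on the $\Aut(\sC)$-orbits of $\ell$-tuples as a Taylor clone.
\item[(b)] $\sA$ has a binary injective polymorphism, and the polymorphisms that preserve $\neq$ and act on the $\Aut(\sC)$-orbits of injective $\ell$-tuples act there as a Taylor clone.
\end{enumerate}
Then for all sufficiently large finite $n$ and all primes $p>n$, there is a $p$-ary polymorphism of $\sA$ that is canonical with respect to $\sB*\sT_n$ and pseudo-cyclic modulo $\overline{\Aut(\sB*\sT_n)}$. If moreover $\sB$ is finitely bounded and $\sA$ has a finite signature, then $\CSP(\sA)$ is in P.
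\end{theorem}

By case~(a), the structures $\sB*\sT_n$ are the only expansions of $\sB$ that need to be tried as ground structures. Case~(b) says that in the presence of a binary injection, canonicity on injective tuples is enough. For hypergraphs, where there are two orbits of injective $\ell$-tuples, the tractability in case~(b) is essentially the algorithmic result of~\cite{MNP}. Theorem~\ref{thm:canonical} allows any number of orbits and any Taylor clone, and needs no new algorithm. Proposition~\ref{prop:wnu} is an analogue for the identities that govern bounded width.

Together with the hardness results of~\cite{MNP}, this shows that the dichotomy of~\cite{MP} for graphs holds in the same form for hypergraphs, at the price of one tournament.

\begin{theorem}\label{thm:hypergraphs}
Let $r>\ell\geq3$. Let $\sH$ be the universal homogeneous $\ell$-uniform hypergraph, or the universal homogeneous one without a clique on $r$ vertices. If a first-order reduct $\sA$ of $\sH$ is a model-complete core, then exactly one of the following is true:
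\begin{itemize}
\item there is a uniformly continuous clone homomorphism from $\Pol(\sA)$ to $\cP$;
\item $\sA$ has a ternary polymorphism that is canonical with respect to $\sH*\sT$ and pseudo-cyclic modulo $\overline{\Aut(\sH*\sT)}$.
\end{itemize}
\end{theorem}

By the example in~\cite{Pin}, the tournament cannot be omitted. Hypergraphs thus belong to the second regime only because of the choice of ground structure.

\subsection{Outline}
Section~\ref{sect:prelims} collects definitions and the results we cite. Theorem~\ref{thm:main} is proved in Section~\ref{sect:fp}, and Theorem~\ref{thm:ramsey} and Corollary~\ref{cor:Tn} in Section~\ref{sect:ramsey}. Section~\ref{sect:canonical} contains the applications to canonical polymorphisms.

\section{Preliminaries}\label{sect:prelims}
For homogeneity, finite boundedness, first-order reducts, model-complete cores, and clone and minion homomorphisms we follow~\cite{MP}.

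\subsection{Model theory}
A countably infinite homogeneous relational structure $\sB$ is \emph{freely Ramsey} if its age has strong amalgamation and the class of all linear orderings of members of its age is a Ramsey class. The Fra\"iss\'e limit of this class is then an expansion $(\sB,<)$ of $\sB$.

The structure $\sT_n$ is the Fra\"iss\'e limit of the finite structures that have, for each finite $m$ with $2\leq m\leq n$, an $m$-ary relation containing exactly one enumeration of every $m$-element subset and nothing else. We call such relations a system of \emph{local orders}. In the presence of a linear order, local orders amount to an arbitrary colouring of the $m$-element sets by $m!$ colours. Hence $\sT_n$ is freely Ramsey by the Ne\v set\v ril--R\"odl theorem~\cite{NR}.

The age of $\sB*\sT_n$ consists of the members of the age of $\sB$ with arbitrary local orders. We view $\sB*\sT_n$ as an expansion of $\sB$. If $n$ is finite and $\sB$ is freely Ramsey in a finite signature, then $\sB*\sT_n$ is freely Ramsey. Indeed, the superposition of two Ramsey classes with strong amalgamation in disjoint finite signatures is Ramsey~\cite{Bod}. This gives the Ramsey property with two independent linear orders. For one order, duplicate it, apply this result, and forget the second copy.

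Two functions into $\sB$ with the same domain are \emph{locally equivalent} if on every finite set they differ by an automorphism of $\sB$. An operation $f$ is \emph{canonical} with respect to $\sB$ if it is locally equivalent to $f(g_1x_1,\dots,g_kx_k)$ for all $g_1,\dots,g_k\in\Aut(\sB)$. If $\sB$ is $\omega$-categorical, then finitely many locally equivalent operations can be made equal by composing them with elements of $\overline{\Aut(\sB)}$~\cite{BPP}. So $f$ is \emph{pseudo-cyclic} modulo $\overline{\Aut(\sB)}$ if it is locally equivalent to $f(x_2,\dots,x_k,x_1)$. It is a \emph{pseudo-WNU} if the operations $f(x,\dots,x,y,x,\dots,x)$ are locally equivalent for all positions of $y$.

\subsection{Flows}
Let $G$ be a permutation group on a set $B$. A subgroup is \emph{open} if it contains the pointwise stabilizer of a finite subset of $B$. If $X$ is a $G$-set with open stabilizers and $F$ is finite, then $G$ acts on the compact space $F^X$ by $(gq)(x)=q(g^{-1}x)$. A \emph{flow} is a non-empty closed $G$-invariant subset of such a space. Clopen subsets of a flow depend on finitely many coordinates, and so have open stabilizers. The set $\LO(B)\subseteq\{0,1\}^{B^2}$ of linear orders on $B$ is a flow.

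A \emph{measure} on a flow is a finitely additive function on its clopen sets with total mass $1$. The group $G$ is \emph{amenable} if every flow has an invariant measure with values in $[0,1]$. It is \emph{$p$-amenable} if every flow has an invariant measure with values in $\Z_p$; non-archimedean means of a similar kind were studied by Schikhof~\cite{Sch}. Finally, $G$ has the \emph{strict order property} if it preserves, on some $B^k$, a preorder with an infinite strictly increasing chain. For the automorphism group of an $\omega$-categorical structure, this is the usual notion.

\subsection{Universal algebra}
Let $\cF$ be a clone on a finite set $F$, and let $F_0$ be a minimal range of a unary operation of $\cF$. The idempotent restrictions to $F_0$ of the operations of $\cF$ that preserve $F_0$ form a clone $\cF_0$. There are minion homomorphisms between $\cF$ and $\cF_0$ in both directions~\cite{BOP}. Every non-empty $\cF$-invariant subset of $F^X$ meets $F_0^X$, and the intersection is $\cF_0$-invariant.

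Subuniverses are non-empty. A subuniverse $U$ is \emph{$k$-absorbing} if some $k$-ary term operation takes its value in $U$ whenever at least $k-1$ arguments lie in $U$. A $2$-absorbing subuniverse is $3$-absorbing. For a relation $T\subseteq A\times A'$ and $U\subseteq A$, let $U+T$ be the set of neighbours of elements of $U$. The \emph{left center} of $T$ is $\{a\in A\mid a+T=A'\}$. If $T$ is a subdirect subuniverse and $U$ is $3$-absorbing, then so is $U+T$. We compose relations from left to right.

We use the following known facts about finite idempotent algebras $A,A'$.
\begin{enumerate}
\item[(F1)] $A$ is Taylor if and only if it has a cyclic term of some arity $\geq2$. It then has cyclic terms of all prime arities greater than $|A|$~\cite{BK}.
\item[(F2)] Suppose that $A'$ is Taylor and has no proper $2$-absorbing subuniverse. If the left center of a subdirect subuniverse of $A\times A'$ is non-empty, then it is $3$-absorbing in $A$ (\cite[Corollary~7.10.2]{Zhu20}; see~\cite[Proposition~4.3]{BBBKZ}).
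\item[(F3)] Suppose that $A$ is Taylor, and that some subuniverse of $A^3$ projects bijectively onto each pair of coordinates. Then $A$ is an \emph{affine module}: its term operations are the idempotent term operations of a module (\cite{HM}; see~\cite[Proposition~4.8 and Theorem~3.4]{BBBKZ}).
\item[(F4)] If $A$ has a weak near-unanimity (WNU) term of arity $k\geq3$, then every subuniverse of $A^k$ that is invariant under all permutations of coordinates contains a constant tuple~\cite[Lemmas~4.1 and~4.4]{Zhu21}.
\end{enumerate}

Suppose that a finite group $\Gamma$ acts by automorphisms on an algebra with a $\Gamma$-symmetric term $f$. Then $f((\gamma a)_{\gamma\in\Gamma})$ is a fixed point for every element $a$. The next lemma is folklore; cf.~\cite{MS}.

\begin{lemma}\label{lem:groups}
The finite groups $\Gamma$ for which a clone $\cF$ contains a $\Gamma$-symmetric operation form a class closed under subgroups, quotients, and extensions.
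\end{lemma}
\begin{proof}
Let $f$ be $\Gamma$-symmetric and $K\trianglelefteq H\leq\Gamma$. Since $H$ acts freely on $\Gamma$, there is an $H$-equivariant map $\pi\colon\Gamma\to H/K$, and $f((x_{\pi(\gamma)})_{\gamma\in\Gamma})$ is $H/K$-symmetric.

Now suppose that $K\trianglelefteq\Gamma$ and that $K$ and $\Gamma/K$ belong to the class. The operations of $\cF$ with variables indexed by $\Gamma$ form an algebra on which $\Gamma$ acts. The fixed points of $K$ form a subuniverse, and $\Gamma/K$ has a fixed point in it.
\end{proof}

\section{The Fixed Point Theorem}\label{sect:fp}
We first show that conditions~(i) and~(ii) of Theorem~\ref{thm:main} are necessary. For the converse we study a minimal $\cF$-flow. The invariant absorption theorem shows that the translates of a simple quotient of such a flow are independent or affine. Condition~(i) then excludes the first case, and condition~(ii) the second.

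\subsection{Necessity}
Here $G$ is any permutation group, and $\cF$ is any clone on a finite set $F$. For a flow $Y$, let $X$ be the $G$-set of locally constant maps $Y\to F$. If $P$ is a partition of $Y$ into non-empty clopen sets, we identify $F^P$ with the set of maps in $X$ that are constant on its parts. Let $\cF[Y]$ consist of those $q\in F^X$ whose restriction $q_P$ to every $F^P$ is an operation of $\cF$.

Evaluation at a point of $Y$ belongs to $\cF[Y]$, so $\cF[Y]$ is an $\cF$-flow. If $P'$ refines $P$, then $q_P$ is obtained from $q_{P'}$ by identifying variables accordingly. If $\cF=\Pol(\sF)$, then $\cF[Y]$ is the set of homomorphisms to $\sF$ from the substructure of $\sF^Y$ induced by $X$.

\begin{proposition}\label{prop:necessity}
The group $G$ has the fixed point property for $\cF$ if and only if $\cF[Y]$ has a fixed point for every flow $Y$. In that case, conditions \textup{(i)} and \textup{(ii)} hold. If in addition $\cF$ is not Taylor, then every flow of $G$ has a fixed point.
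\end{proposition}
\begin{proof}
Suppose that every $\cF[Y]$ has a fixed point, which we denote by $q$ in each case.

Let $Y\subseteq F^{X'}$ be an $\cF$-flow. For $x\in X'$, let $y(x)$ be the value of $q$ on the projection $Y\to F$ to the coordinate $x$. Then $y$ is $G$-invariant. On any finite set of coordinates, $y$ agrees with the result of applying some $q_P$ to points of $Y$, one from each part of $P$. Hence $y\in Y$. This proves the equivalence.

For~(i), let $Y_{H,K}\subseteq\{0,1\}^{G/K}$ be the flow of all ways of selecting one left coset of $K$ inside every left coset of $H$. Reading the selection inside $H$ gives a locally constant $H$-equivariant surjection $Y_{H,K}\to H/K$. If $P$ is the partition into its fibers, then $q_P$ is $H/K$-symmetric.

For~(ii), let $\xi\colon\cF\to\cA_p$ be a minion homomorphism, and let $Y$ be a flow. For a part $U$ of a partition $P$, let $\mu(U)$ be the coefficient of the variable $U$ in $\xi(q_P)$. Since $\xi$ respects identification of variables, $\mu$ is well defined and finitely additive. It is invariant because $q$ is.

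Similarly, a minion homomorphism $\cF\to\cP$ selects a part of every partition of $Y$, invariantly and compatibly with refinement. The selected parts intersect in a single point, which is fixed.
\end{proof}

The solutions of a solvable instance form a $\Pol(\sF)$-flow. So the proposition shows that \emph{$\sB$ suffices for $\sF$ if and only if $\Aut(\sB)$ has the fixed point property for $\Pol(\sF)$}.

\subsection{The invariant absorption theorem}
In this subsection, $G$ is amenable or lacks the strict order property, $\cF$ is an idempotent Taylor clone on a finite set, and $Q$ is an inclusion-minimal $\cF$-flow. We view $Q$ as an algebra with the operations of $\cF$, on which $G$ acts by automorphisms. A congruence of $Q$ is \emph{open} if its classes are clopen; its quotient is then a finite Taylor algebra. The first lemma is the only place where the assumption on $G$ is used.

\begin{lemma}\label{lem:nesting}
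No clopen set $U\subseteq Q$ is properly contained in a translate $gU$.
\end{lemma}
\begin{proof}
Suppose that $U\subsetneq gU$. Let $a$ be a finite tuple whose stabilizer preserves $U$. Setting $ha\preceq h'a$ when $hU\subseteq h'U$ defines an invariant preorder on the orbit of $a$, in which $a,ga,g^2a,\dots$ is strictly increasing. Hence $G$ has the strict order property, and so it is amenable.

Let $Y$ be the set of those $y\in Q$ such that each clopen neighbourhood of $y$ has positive mass for some invariant $[0,1]$-valued measure on $Q$. This set is closed and invariant, and it is non-empty by amenability and compactness.

We claim that $Y$ is a subuniverse. Let $f\in\cF$ and $y_1,\dots,y_k\in Y$, and let $V$ be a clopen neighbourhood of $f(y_1,\dots,y_k)$. Choose clopen sets $V_i\ni y_i$ with $f(V_1,\dots,V_k)\subseteq V$, and invariant measures $\mu_i$ with $\mu_i(V_i)>0$. The image of $\mu_1\times\dots\times\mu_k$ under $f$ is an invariant measure giving positive mass to $V$. This proves the claim.

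By minimality, $Y=Q$. But the non-empty clopen set $gU\setminus U$ is null for every invariant measure, a contradiction.
\end{proof}

\begin{lemma}\label{lem:helly}
Every proper clopen $3$-absorbing subuniverse of $Q$ is disjoint from one of its translates. There is no proper clopen $2$-absorbing subuniverse of $Q$.
\end{lemma}
\begin{proof}
Let $U$ be clopen and $3$-absorbing with respect to $t$. Then all translates of $U$ are $3$-absorbing with respect to $t$. Suppose that $U$ meets all its translates, so that any two translates meet. Given $k\geq3$ translates any $k-1$ of which have a common point, pick for $i=1,2,3$ a point $u_i$ lying in all of them except possibly the $i$-th. Then $t(u_1,u_2,u_3)$ lies in all $k$. By induction and compactness, $\bigcap_{g\in G}gU$ is non-empty. It is thus an $\cF$-flow, and $U=Q$.

If $U$ is $2$-absorbing with respect to $t$ and $u\in U$, then $t(u,gu)\in U\cap gU$ for all $g\in G$. This gives the second statement.
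\end{proof}

\begin{theorem}[The invariant absorption theorem]\label{thm:absorption}
Let $\alpha_1,\alpha_2$ be open congruences of $Q$ whose join is $Q^2$. Then every $\alpha_1$-class meets every $\alpha_2$-class.
\end{theorem}
\begin{proof}
Let $A_i=Q/\alpha_i$, and let $R$ be the image of $Q$ in $A_1\times A_2$. Suppose that $R\neq A_1\times A_2$. By Lemma~\ref{lem:helly}, neither $A_1$ nor $A_2$ has a proper $2$-absorbing subuniverse.

\smallskip
\emph{Claim 1. Every proper $3$-absorbing subuniverse $D$ of $A_1$ is disjoint from a maximal proper $3$-absorbing subuniverse $M$ of $A_1$ with $M+R=A_2$. The same holds for $A_2$ and $R^{-1}$.}

Let $\mathcal M$ be the family of proper $3$-absorbing subuniverses of $Q$ that are unions of classes of some translate of $\alpha_1$ or of some translate of $\alpha_2$. The group $G$ has finitely many orbits on $\mathcal M$, and each orbit is an antichain by Lemma~\ref{lem:nesting}. Hence $D$, viewed as a subset of $Q$, is contained in a maximal member of $\mathcal M$. By Lemma~\ref{lem:helly}, some translate $M$ of this member is disjoint from $D$. It is again maximal in $\mathcal M$.

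For $i=1,2$, the set $M+\alpha_i$ is $3$-absorbing, contains $M$, and is a union of $\alpha_i$-classes. So it equals $M$ or $Q$. Since $M+\alpha_1$ is disjoint from $D$, it equals $M$. Thus $M$ corresponds to a maximal proper $3$-absorbing subuniverse of $A_1$. As $\alpha_1\vee\alpha_2=Q^2$, we cannot also have $M+\alpha_2=M$. Hence $M+\alpha_2=Q$, which means that $M+R=A_2$. The second statement is symmetric.

\smallskip
\emph{Claim 2. Let $T$ be $R$, or $R^{-1}$, or a proper reflexive symmetric subuniverse of $A_1^2$. Then the left center of $T$ is empty.}

Write $T\subseteq A\times A'$ with $A,A'\in\{A_1,A_2\}$, and suppose that the left center $C$ is non-empty. By~(F2), $C$ is $3$-absorbing, and it is proper because $T$ is. By Claim~1, there is a subuniverse $M$ of $A$ that is disjoint from $C$ and $3$-absorbing, say with respect to $t$.

Choose $x\in M$ such that $D=x+T$ is inclusion-maximal among the sets $x'+T$ with $x'\in M$. Pick $c\in C$. Then $t(x,x,c)\in M$, and by idempotency
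\[ t(x,x,c)+T\;\supseteq\; t(D,D,A')\;\supseteq\; D . \]
Maximality yields $t(D,D,A')=D$. The same argument works for the other two positions, so the subuniverse $D$ is $3$-absorbing in $A'$. It is proper since $x\notin C$.

Apply Claim~1 to $D$ to obtain $M'\subseteq A'$ disjoint from $D$. Then $x\notin M'+T^{-1}$. If $T$ is $R$ or $R^{-1}$, this contradicts Claim~1. If $T$ is reflexive and symmetric, then $M'+T$ is a proper $3$-absorbing subuniverse containing $M'$, and so equals $M'$. But $M'+T$ contains $C$. Hence $C\subseteq M'$, and $M'+T=A_1$, a contradiction.

\smallskip
It remains to produce a relation with a non-empty center, which we do in the standard way (cf.~\cite{BK,BBBKZ}). Since $\alpha_1\vee\alpha_2=Q^2$, some power of $R\circ R^{-1}$ equals $A_1^2$. If $R\circ R^{-1}=A_1^2$, put $S=R$. Otherwise, let $S$ be the last power of $R\circ R^{-1}$ that differs from $A_1^2$; it is reflexive and symmetric. In both cases, any two elements of $A_1$ have a common $S$-neighbour.

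By Claim~2 applied to $S^{-1}$, the elements of $A_1$ do not all have a common $S$-neighbour. Let $\{a_1,\dots,a_k\}$ be a smallest set without one, so that $k\geq3$. Define
\[ T=\{(x,y)\in A_1^2\mid x,y,a_3,\dots,a_k\text{ have a common $S$-neighbour}\}. \]
By idempotency, $T$ is a subuniverse. It is symmetric and omits $(a_1,a_2)$. By the minimality of $k$, it is reflexive and has $a_3$ in its left center. This contradicts Claim~2.
\end{proof}

\subsection{Sufficiency}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:necessity}, only sufficiency remains. Assume~(i) and~(ii). Replacing $\cF$ by $\cF_0$, we may assume that $\cF$ is idempotent. By compactness, every $\cF$-flow contains a minimal one, so it is enough to show that a minimal $\cF$-flow $Q$ is a single point.

Suppose that it is not. Let $\alpha$ be a maximal proper open congruence of $Q$, so that $A=Q/\alpha$ is simple. Every $g\in G$ induces an isomorphism from $A$ to $Q/g\alpha$. We shall choose a class $b_\beta$ of every translate $\beta$ of $\alpha$ such that $gb_\beta=b_{g\beta}$ for all $g$, and such that any finitely many of these classes have a common point. Their intersection is then an $\cF$-flow properly contained in $Q$, a contradiction.

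\smallskip
\emph{Case 1: for all distinct translates $\alpha_1,\dots,\alpha_k$ of $\alpha$, the map $Q\to\prod_iQ/\alpha_i$ is surjective.}
Let $H$ be the stabilizer of $\alpha$, and let $K$ be the kernel of its action on $A$. Both groups are open, and $H/K$ is finite. By~(i), $H$ fixes some $b\in A$. Then $b_{g\alpha}=gb$ is well defined and as required.

\smallskip
\emph{Case 2: some such map is not surjective.}
Take $k$ minimal, and let $\beta_i$ be the intersection of the $\alpha_j$ with $j\neq i$. By minimality, $Q/\beta_i\cong\prod_{j\neq i}Q/\alpha_j$. Theorem~\ref{thm:absorption} therefore shows that $\alpha_i\vee\beta_i\neq Q^2$. As $\alpha_i$ is maximal, $\beta_i\subseteq\alpha_i$. Distinct maximal congruences are incomparable, so $k\geq3$.

Thus, in the image of $Q$ in $\prod_iQ/\alpha_i\cong A^k$, any $k-1$ coordinates can be chosen freely and determine the last one. Fixing the values of all but three coordinates yields a relation as in~(F3), so $A$ is an affine module. Since $A$ is simple, its additive group is a vector space over $\Z_p$ for some prime $p$.

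Choose linear maps $\iota\colon\Z_p\to A$ and $\rho\colon A\to\Z_p$ such that $\rho\iota$ is the identity. Then $f\mapsto\rho\circ f(\iota,\dots,\iota)$ is a minion homomorphism $\cF\to\cA_p$. By~(ii), $Q$ has an invariant $\Z_p$-valued measure $\mu$.

Every affine combination with coefficients in $\Z_p$ is a term operation of $A$. Any term that realizes it on $A$ gives a corresponding operation on each of the isomorphic algebras $Q/\beta$. So we may define
\[ b_\beta=\sum_{c\in Q/\beta}\mu(c)\,c . \]
The invariance of $\mu$ gives $gb_\beta=b_{g\beta}$. Given finitely many translates of $\alpha$, let $c_1,\dots,c_m$ be the classes of their intersection, and pick $q_j\in c_j$. Let $t\in\cF$ act on $A$ as $\sum_j\mu(c_j)x_j$. By the additivity of $\mu$, the point $t(q_1,\dots,q_m)$ lies in $b_\beta$ for each of the given translates $\beta$.
\end{proof}

\section{Freely Ramsey Structures}\label{sect:ramsey}
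Throughout this section, $\sB$ is freely Ramsey and $G=\Aut(\sB)$. We prove the following statement, which is the first item of Theorem~\ref{thm:ramsey} for arbitrary clones.

\begin{theorem}\label{thm:ramsey-clones}
Let $\cF$ be a Taylor clone on a finite set. Then $G$ has the fixed point property for $\cF$ if and only if $\cF$ contains an $\Aut(\sS)$-symmetric operation for every finite substructure $\sS$ of $\sB$.
\end{theorem}

Every flow of $G$ receives a map from $\LO(B)$, so the hypotheses of Theorem~\ref{thm:main} can be checked on this single flow.

\subsection{The space of linear orders}
The first lemma is a standard consequence of~\cite{KPT}.

\begin{lemma}\label{lem:LO}
For every flow $Q\subseteq F^X$ of $G$, there is a continuous $G$-equivariant map $\LO(B)\to Q$. In particular, $G$ is amenable.
\end{lemma}
\begin{proof}
By~\cite{KPT}, $\Aut(\sB,<)$ fixes some $q\in Q$. Let ${\prec}\in\LO(B)$ and $x\in X$. Choose a finite set $S$ whose pointwise stabilizer fixes $x$, and choose $g\in G$ that is increasing as a map from $(S,\prec)$ to $(B,<)$. Put $q_\prec(x)=q(gx)$.

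By the homogeneity of $(\sB,<)$, this value does not depend on the choices. On any finite set of coordinates, $q_\prec$ agrees with a translate of $q$, so $q_\prec\in Q$. The map ${\prec}\mapsto q_\prec$ is continuous and equivariant. The image of the uniform measure on $\LO(B)$ is an invariant measure on $Q$ (cf.~\cite{AKL}).
\end{proof}

A finite set $S\subseteq B$ \emph{supports} a function $\phi$ on $\LO(B)$ if $\phi(\prec)$ depends only on the restriction of $\prec$ to $S$. Every locally constant function has a finite support.

For ${\prec}\in\LO(B)$, let $\prec^S$ be the order that agrees with $\prec$ on $S$, agrees with the fixed order $<$ on $B\setminus S$, and puts $B\setminus S$ below $S$. Set $\phi^S(\prec)=\phi(\prec^S)$. If $S'$ supports $\phi$, then $S\cap S'$ supports $\phi^S$. If $S$ supports $\phi$, then $\phi^S=\phi$. Hence every locally constant function has a least support.

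\begin{lemma}\label{lem:sections}
Let $K\trianglelefteq H$ be open subgroups of $G$ with $H/K$ finite. Then $H/K$ is a quotient of a subgroup of $\Aut(\sS)$ for some finite substructure $\sS$ of $\sB$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:LO} to the flow $Y_{H,K}$ from the proof of Proposition~\ref{prop:necessity}. This gives a locally constant $H$-equivariant map $\phi\colon\LO(B)\to H/K$. Let $S$ be its least support.

For $h\in H$, the function ${\prec}\mapsto\phi(h{\prec})=h\phi(\prec)$ has least support $h^{-1}S$, and also least support $S$. So $H$ preserves $S$. If $h\in H$ fixes $S$ pointwise, then $h\phi(\prec)=\phi(\prec)$, and hence $h\in K$.
\end{proof}

\begin{lemma}\label{lem:pamenable}
Let $p$ be a prime that does not divide $|\Aut(\sS)|$ for any finite substructure $\sS$ of $\sB$. Then $G$ is $p$-amenable.
\end{lemma}
\begin{proof}
We use an analogue of the Hoeffding decomposition. Let $V$ be the vector space of locally constant functions $\LO(B)\to\Z_p$. Let $V(S)$ be the subspace of functions supported by $S$, and put $V^-(S)=\sum_{S'\subsetneq S}V(S')$.

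The setwise stabilizer of $S$ acts on $V(S)$ through $\Aut(\sS)$. By Maschke's theorem, $V^-(S)$ has an invariant complement $V^+(S)$ in $V(S)$. Choosing one for a representative of each orbit of finite sets, we can arrange that $gV^+(S)=V^+(gS)$ for all $g\in G$.

By induction on $|S|$, the spaces $V^+(S)$ span $V$. Their sum is direct. To see this, suppose that a non-empty finite sum of non-zero functions $\phi_{S'}\in V^+(S')$, with distinct $S'$, vanishes. Let $S$ be maximal among the sets $S'$. Applying the linear map $\phi\mapsto\phi^S$ gives
\[ \phi_S=-\sum_{S'\neq S}(\phi_{S'})^S\in V^-(S), \]
a contradiction.

The space $V^+(\emptyset)$ consists of the constants. The projection onto it is a $G$-invariant linear functional sending $1$ to $1$, and so defines an invariant $\Z_p$-valued measure on $\LO(B)$. By Lemma~\ref{lem:LO}, every flow has such a measure.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ramsey-clones}]
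By homogeneity, $\Aut(\sS)$ is the quotient of the setwise stabilizer of $S$ by its pointwise stabilizer. So necessity follows from Proposition~\ref{prop:necessity}.

Conversely, $G$ is amenable by Lemma~\ref{lem:LO}, and~(i) holds by Lemmas~\ref{lem:sections} and~\ref{lem:groups}. Suppose that $\cF$ has a minion homomorphism to $\cA_p$. Then $\cF$ has no cyclic operation of arity $p$, since $\cA_p$ has none. By Cauchy's theorem and Lemma~\ref{lem:groups}, $p$ divides no $|\Aut(\sS)|$. Lemma~\ref{lem:pamenable} gives~(ii), and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ramsey}]
The first item follows from Theorem~\ref{thm:ramsey-clones} and the remark after Proposition~\ref{prop:necessity}. Suppose that $\Pol(\sF)$ is not Taylor. If $\sB$ suffices for $\sF$, then $\LO(B)$ has a fixed point by Proposition~\ref{prop:necessity}. Conversely, if $\LO(B)$ has a fixed point, then every flow has one by Lemma~\ref{lem:LO}.
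\end{proof}

\subsection{Local orders}
\begin{lemma}\label{lem:local}
Let $2\leq n<\omega$, and let $\sB$ be freely Ramsey in a finite signature. If a clone $\cF$ on a finite set has cyclic operations of all prime arities greater than $n$, then $\Aut(\sB*\sT_n)$ has the fixed point property for $\cF$.
\end{lemma}
\begin{proof}
Let $\sS$ be a finite substructure of $\sB*\sT_n$. An automorphism of $\sS$ of prime order $p\leq n$ would have a cycle of length $p$, and could not preserve the local order on that cycle. So all prime divisors of $|\Aut(\sS)|$ exceed $n$. In particular, $\Aut(\sS)$ has odd order, and is solvable by the Feit--Thompson theorem~\cite{FT}. By Lemma~\ref{lem:groups}, $\cF$ contains an $\Aut(\sS)$-symmetric operation. As $\cF$ is Taylor, Theorem~\ref{thm:ramsey-clones} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Tn}]
One direction of the first statement is Lemma~\ref{lem:local} for a pure set $\sB$. For the other, let $p>n$ be prime. The group $\Z_p$ acts freely on the $m$-element subsets of $\Z_p$ for $2\leq m\leq n$, and so preserves a system of local orders. Thus $\Z_p$ embeds into the automorphism group of a finite substructure of $\sT_n$. If $\sT_n$ suffices for $\sF$, then $\sF$ has a cyclic polymorphism of arity $p$, by Proposition~\ref{prop:necessity} and Lemma~\ref{lem:groups}.

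The equivalence for finite $n$ now follows from~(F1). The finite substructures of $\sT_\omega$ are rigid. Moreover, $\sT_\omega$ has no invariant linear order, since it is homogeneous, transitive on its arcs, and contains a directed triangle. So the last equivalence follows from Theorem~\ref{thm:ramsey}.
\end{proof}

\section{Canonical Polymorphisms}\label{sect:canonical}
Let $\sA,\sB,\sC,\ell$ be as in Theorem~\ref{thm:canonical}, and let $\cF$ be the clone on orbits from case~(a) or case~(b). Fix a finite $n\geq1$, and put $G=\Aut(\sB*\sT_n)$. We find a polymorphism whose behaviour is a fixed point of $G^k$, and then equip its range with invariant local orders.

\subsection{Pseudo-cyclic polymorphisms}
In case~(a), the \emph{profile} of a $k$-ary polymorphism $f$ of $\sA$ is the map sending every $\ell$-tuple of elements of $B^k$ to the $\Aut(\sC)$-orbit of its image under $f$. In case~(b), we consider only injective polymorphisms and injective $\ell$-tuples. In both cases, the profile determines the kernel of $f$ and the preimages of the relations of $\sC$. Let $Q_k$ be the set of profiles of $k$-ary polymorphisms.

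The set $Q_k$ is non-empty; in case~(b), we compose the binary injection with itself. It is invariant under $\cF$, by composition from the outside. In case~(b) this uses that the operations inducing $\cF$ preserve $\neq$. It is invariant under $G^k$ and under permutations of variables, by composition from the inside.

The set $Q_k$ is also closed. A limit of profiles prescribes compatible $\Aut(\sC)$-orbits for the images of all finite subsets of $B^k$. Since $\sC$ is countable and homogeneous, some function $B^k\to B$ realizes all of them. This function agrees on each finite set with a polymorphism composed with an automorphism of $\sC$, so it is a polymorphism.

We shall repeatedly use the following observation. Suppose that $G$ has the fixed point property for a clone $\cE$ on a finite set $E$. Let $Q\subseteq E^X$ be non-empty, closed, and invariant under $\cE$ and $G^k$, where each factor of $G^k$ acts on $X$ with open stabilizers. Then $G^k$ has a fixed point in $Q$, because the fixed points of the first $j$ factors form an $\cE$-flow of the next factor. Suppose moreover that the action extends to $G^k\rtimes\Z_k$, and that $\cE$ has a cyclic operation of arity $k$. Applying this operation to the shifts of a fixed point of $G^k$ gives a fixed point of the larger group.

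\begin{proposition}\label{prop:cyclic}
Suppose that $G$ has the fixed point property for $\cF$, and that $\cF$ has a cyclic operation of prime arity $p>n$. Then $\sA$ has a $p$-ary polymorphism that is canonical with respect to $\sB*\sT_n$ and pseudo-cyclic modulo $\overline G$.
\end{proposition}
\begin{proof}
Let $W=G^p\rtimes\Z_p$, acting on $B^p$. By the observation, there is a polymorphism $f$ whose profile is fixed by $W$. Then $W$ acts on the quotient $D$ of $B^p$ by the kernel of $f$. It preserves the structure that $f$ pulls back from $\sB$ to $D$.

We claim that $W$ also preserves a system of local orders on $D$. Let $2\leq m\leq n$. A choice of orders on the $m$-element subsets of $D$ is the same as a map $q$ from the injective $m$-tuples of $D$ to $\Sym(m)$ with $q(d\circ\tau)=q(d)\circ\tau$ for all $\tau\in\Sym(m)$. These maps form a non-empty closed $W$-invariant set. This set is invariant under the clone $\cE_m$ of all operations on $\Sym(m)$ that commute with right multiplication.

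Let $s>n$ be prime, and let $x\in\Sym(m)^s$. If $x\tau$ is a cyclic shift of $x$, then $\tau^s$ is the identity, and hence so is $\tau$. So $\Sym(m)$ acts freely on the classes of $s$-tuples modulo cyclic shifts. Choosing values on orbit representatives gives a cyclic operation of arity $s$ in $\cE_m$. By Lemma~\ref{lem:local} and the observation, $W$ fixes some $q$. This proves the claim.

We now have a $W$-invariant structure on $D$ whose age is contained in that of $\sB*\sT_n$. Embed it into $\sB*\sT_n$, and let $f'\colon B^p\to B$ be the resulting map. Over $\sB$, the operation $f'$ is locally equivalent to $f$, so it is a polymorphism of $\sA$. Over $\sB*\sT_n$, it is locally equivalent to $f'\circ w$ for every $w\in W$, by homogeneity. For $w\in G^p$ this says that $f'$ is canonical, and for $w\in\Z_p$ that it is pseudo-cyclic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:canonical}]
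Let $n\geq2$ be at least the size of the domain of $\cF$. By~(F1) applied to $\cF_0$, the clone $\cF$ has cyclic operations of all prime arities greater than $n$. Now apply Lemma~\ref{lem:local} and Proposition~\ref{prop:cyclic}. The last statement follows from~\cite{BM} and~\cite{Bul,Zhu20}.
\end{proof}

Proposition~\ref{prop:cyclic} also applies with $n=1$, where nothing is superposed, whenever Theorem~\ref{thm:ramsey-clones} provides the fixed point property. For $\sB=\sC=\sT$ and $p=3$, this recovers the passage from injective tuples to all tuples for which the lemma on tournaments is used in~\cite{MP}.

\subsection{Bounded width}
Canonical pseudo-WNU polymorphisms of all arities $k\geq3$ over a finitely bounded homogeneous structure imply bounded width~\cite{BM}. They can be obtained in the same way.

\begin{proposition}\label{prop:wnu}
In case~\textup{(b)}, suppose that $G$ has the fixed point property for $\cF$, and that $\cF$ has a WNU operation of arity $k\geq3$. Then $\sA$ has a $k$-ary polymorphism that is canonical with respect to $\sB*\sT_n$ and a pseudo-WNU modulo $\overline G$.
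\end{proposition}
\begin{proof}
Let $Q_j^*$ be the set of fixed points of $G^j$ in $Q_j$. It is non-empty and $\cF$-invariant, and it is finite because $G$ is oligomorphic. Let $\delta_i\colon B^2\to B^k$ send $(x,y)$ to the tuple with $y$ in position $i$ and $x$ elsewhere.

Composition with $\delta_1,\dots,\delta_k$ maps $Q_k^*$ onto an $\cF$-invariant subset of $(Q_2^*)^k$ that is invariant under all permutations of coordinates. After passing to $\cF_0$, we see from~(F4) that this subset contains a constant tuple. So there is an injective polymorphism $f$ with a $G^k$-invariant profile such that all $f\circ\delta_i$ have the same profile.

As in Proposition~\ref{prop:cyclic}, choose $G^2$-invariant local orders on $B^2$ and $G^k$-invariant local orders on $B^k$. We modify the latter so that every $\delta_i$ preserves local orders. On the $G^k$-orbit of a set $\delta_i(U)$, we use the order transported from $U$.

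To see that this is well defined, let $a,b,a',b'$ be tuples over $B$ of the same length, and suppose that $\delta_i(a,b)$ and $\delta_j(a',b')$ lie in the same $G^k$-orbit. We must show that $(a,b)$ and $(a',b')$ lie in the same $G^2$-orbit. For $i=j$ this is clear. For $i\neq j$, comparing position $i$, position $j$, and a third position shows that $a,b,a',b'$ all lie in the same $G$-orbit.

Embed $B^k$, with these local orders and the structure pulled back from $\sB$ by $f$, into $\sB*\sT_n$. As before, the embedding is a canonical polymorphism of $\sA$. Its compositions with $\delta_1,\dots,\delta_k$ pull back the same structure to $B^2$, and so are locally equivalent.
\end{proof}

\subsection{Hypergraphs}
Let $\sH$ be as in Theorem~\ref{thm:hypergraphs}. It has free amalgamation, so it is freely Ramsey. There are two orbits of injective $\ell$-tuples: the hyperedges $E$ and the non-hyperedges $N$. From the classification of Mottet, Nagy, and Pinsker we use the following part, which does not involve their algorithm.

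\begin{theorem}[{\cite[Sections~4--6]{MNP}}]\label{thm:MNP}
Let $\sA$ be a first-order reduct of $\sH$ that is a model-complete core and not a first-order reduct of $(H;=)$. Suppose that $\Pol(\sA)$ has no uniformly continuous clone homomorphism to $\cP$. Then $\sA$ has a binary injective polymorphism, and the polymorphisms of $\sA$ that act on $\{E,N\}$ induce an equationally non-trivial clone on this set.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hypergraphs}]
The pseudo-cyclic identity is non-trivial, so the two items exclude each other. Suppose that the first one fails. All polymorphisms of $\sA$ preserve $\neq$, since this relation is an orbit and $\sA$ is a model-complete core.

If $\sA$ is a first-order reduct of $(H;=)$, then it has an essential polymorphism, and hence a binary injective one~\cite{BKa}. Moreover, an injection of $H$ into a set without hyperedges is an endomorphism of $\sA$ that is constant on $\{E,N\}$. So the conclusion of Theorem~\ref{thm:MNP} holds for $\sA$ in all cases.

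By Post's classification~\cite{Post}, the clone $\cF$ induced on $\{E,N\}$ contains a constant, semilattice, majority, or minority operation. Each of these generates cyclic operations of all odd arities. We are thus in case~(b) with $\sB=\sC=\sH$. Lemma~\ref{lem:local} and Proposition~\ref{prop:cyclic}, with $n=2$ and $p=3$, give the second item.
\end{proof}

The model-complete core of any first-order reduct of $\sH$ has one element or is again a first-order reduct of $\sH$~\cite{MNP}. So every CSP shown to be tractable in the dichotomy for these hypergraphs is solved by the reduction of~\cite{BM} over the ground structure $\sH*\sT$, or is trivial. If the clone on $\{E,N\}$ contains a majority or semilattice operation, then Proposition~\ref{prop:wnu} also yields canonical pseudo-WNU polymorphisms of all arities $k\geq3$ over $\sH*\sT$.

We do not know how far this extends. It is natural to ask whether the conclusion of Theorem~\ref{thm:canonical} holds for every first-order reduct $\sA$ of a finitely bounded homogeneous structure with free amalgamation such that $\Pol(\sA)$ has no uniformly continuous minion homomorphism to $\cP$.

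\end{document}
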